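# A Sharp Square-Root Stability Threshold for the Importance-Weighted Discrete Adjoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete Adjoint Matching (DAM; So et al., 2026) fine-tunes a continuous-time Markov chain by regressing its rates on an importance-weighted estimator built from $K$ rollouts. The estimator is consistent as $K\to\infty$, and its use on non-masked chains was left open. We determine how large $K$ must be. We study exact, unrestricted regression, with path-space weights and an independent rollout in the numerator.

For a fixed reward range $\Delta$ and base jump rates at most $\Lambda\to\infty$, the worst-case number of rollouts needed for the full-step iteration to converge is $(1+o(1))\sqrt{\Lambda/\theta}$. An explicit scalar recursion determines $\theta$ from $\Delta$. Above this threshold, convergence is doubly exponential. Below it, the rates can grow like a tower of exponentials. On uniform diffusion with $N$ bits and a fixed reward on one bit, blow-up occurs for every constant step size unless $K=\Omega(\sqrt N)$. Finally, for $\Delta\ge1$, order $e^\Delta\log\Lambda$ rollouts are necessary and sufficient for fast convergence within a class of full-step ratio estimators that contains DAM.

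## 1 Introduction

We study the fine-tuning of a continuous-time Markov chain (CTMC) $\mathbf X=(X_t)_{t\in[0,1]}$ on a finite set $\mathcal X$:

$$\min_u\ \mathbb E_{p^u}[g(X_1)]+D_{\rm KL}(p^u\,\|\,p^{\rm base}).\tag{1}$$

Here $u_t(y,x)$ is the rate of jumps from $x$ to $y\ne x$, $p^u$ is the law of the path, and $-g$ is a reward. The optimal rate is

$$u^\star_t(y,x)=u^{\rm base}_t(y,x)\frac{h_t(y)}{h_t(x)},\qquad h_t(x)=\mathbb E_{p^{\rm base}}\big[e^{-g(X_1)}\mid X_t=x\big].\tag{2}$$

Adjoint Matching (Domingo-Enrich et al., 2025) solves the continuous version of (1) by regression. So et al. (2026) carry the idea to CTMCs by estimating $h_t(y)/h_t(x)$. Their Proposition 2.4 proves the consistency of the *importance-weighted discrete adjoint*

$$\hat a_t(y,x)=\frac{w(\mathbf Z)}{\frac1K\sum_{k=1}^Kw(\mathbf X^{(k)})},\qquad w=e^{-g(X_1)}\frac{dp^{\rm base}}{dp^u}.\tag{3}$$

The rollouts are independent and follow the current model. The rollout $\mathbf Z$ starts at $(t,y)$, and each $\mathbf X^{(k)}$ starts at $(t,x)$. We evaluate the likelihood ratio along the path, as their appendix prescribes.

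DAM is formulated for arbitrary CTMCs. It was tested on masked models, where the jump clock is prescribed and only the jump targets are learned. Non-masked models, whose clock must also be learned, were left to future work. This raises the question:

> *How many rollouts does the discrete adjoint need when it must also learn the clock?*

With a bounded reward, the initial relative bias of (3) is $O(1/K)$, whatever the dimension or the number of jumps. This suggests that a moderate constant $K$ is enough. We show that it is not. The bias always speeds up the clock, and its effect accumulates over all the jumps of a rollout. The next weights are then more dispersed, which increases the next bias.

Let $\Lambda$ bound the base jump rate and $\Delta$ the reward range. Our contributions, all for exact regression, are as follows.

- **A sharp threshold.** For full steps, fixed $\Delta$ and $\Lambda\to\infty$, we find the critical $K\asymp\sqrt\Lambda$ with its exact constant (Theorem 3.2, Corollary 3.3). The threshold is also exact, instance by instance, for fast-mixing chains with constant jump rate.
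- **Blow-up at every step size.** On uniform diffusion with $N$ bits and a fixed one-bit reward, no non-summable step-size schedule prevents divergence when $K=o(\sqrt N)$. The terminal law becomes almost singular to the optimum (Theorem 2.3).
- **The limit of better denominators.** For $\Delta\ge1$, changing the denominator of (3) lowers the requirement to $O(e^\Delta\log\Lambda)$. No full-step ratio scheme satisfying a mild condition converges quickly with a smaller order of $K$ (Theorem 3.4).

## 2 Discrete Adjoint Matching with Finitely Many Rollouts

A *problem* consists of a finite set $\mathcal X$, a bounded measurable base rate, a loss $0\le g\le\Delta$, and a deterministic initial state. The base is therefore memoryless, and the excess cost of $u$ in (1) is $D_{\rm KL}(p^u\|p^\star)$.

Write $\lambda_t(x)=\sum_{y\ne x}u_t(y,x)$ for the jump rate. Since $e^{-\Delta}\le h\le1$, we have $e^{-\Delta}\lambda^{\rm base}\le\lambda^\star\le e^\Delta\lambda^{\rm base}$. A rate is *admissible* if it equals $ru^\star$ for a positive, bounded, measurable $r_t(y,x)$. Relations between rates always concern $y\neq x$. Proofs are in Appendix B.

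### 2.1 The Discrete Adjoint as a Biased Clock

The generalized KL loss of DAM is minimized by the conditional mean of its target. Exact regression at every $(t,y,x)$ thus gives the map $\mathcal T_Ku=u^{\rm base}\,\mathbb E[\hat a]$. We study

$$u^0=u^{\rm base},\qquad u^{n+1}=(1-\eta_n)u^n+\eta_n\mathcal T_Ku^n,\qquad \eta_n\in(0,1].\tag{4}$$

We call the case $\eta_n\equiv1$ *full-step DAM*. Appendix A.4 discusses two other versions that appear in So et al. (2026).

**Lemma 2.1 (Only the clock is biased).** *Let $u$ be admissible. Let $W=dp^\star/dp^u$ be evaluated on a rollout from $(t,x)$, and let $\bar W$ average $K$ independent copies. Then $\mathcal T_Ku$ is admissible and*

$$(\mathcal T_Ku)_t(y,x)=\big(1+\varepsilon^u_t(x)\big)u^\star_t(y,x),\qquad \varepsilon^u_t(x):=\mathbb E[1/\bar W]-1\ge0.\tag{5}$$

The factor in (5) does not depend on $y$. The masked parametrization normalizes over $y$ and so removes it. In a general chain it remains and affects the next round.

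**Lemma 2.2 (Feedback inequality).** *Let $u$ be admissible. Suppose that $\sum_{y}\big(\sqrt{u_\tau(y,z)}-\sqrt{u^\star_\tau(y,z)}\big)^2\ge H_\tau\ge0$ at every state $z$ that a rollout from $(t,x)$ can occupy at time $\tau$. Then, for every $K\ge1$,*

$$\varepsilon^u_t(x)\ \ge\ \frac2K\Big[\exp\Big(\frac12\int_t^1H_\tau\,d\tau\Big)-1\Big]\ \ge\ \frac1K\int_t^1H_\tau\,d\tau.\tag{6}$$

No quantitative upper bound on $u$ enters (6). It therefore remains useful after the weights have degenerated.

### 2.2 Blow-Up on Uniform Diffusion

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=e^{\operatorname{tow}(j)}$.

**Theorem 2.3 (Blow-up at every step size).** *There is an absolute constant $c>0$ with the following property. On $\{0,1\}^N$, let the base start at $0$ and flip each bit at rate $1$. Let $g(x)=\Delta x^1$. Suppose that*

$$1\le K\le c\min(\Delta,1)\sqrt N\qquad\text{and}\qquad\sum_n\eta_n=\infty.$$

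1. *The flip rates of bits $2,\dots,N$ under (4) tend to infinity, uniformly over states and over $t\le1/4$.*
2. *If $\eta_n\equiv\eta$, these rates are at least $\operatorname{tow}(j)$ for all $n\ge3/\eta+j_0+j$, where $j_0$ does not depend on $\eta$.*
3. *The terminal laws satisfy $\liminf_n\mathrm{TV}(p_1^{u^n},p^\star_1)\ge1-2e^{-(N-1)/437}$.*

Smaller steps cannot postpone the blow-up indefinitely in training time $n\eta$. The damage also falls on bits that the reward never reads.

## 3 Theoretical Analysis

### 3.1 Sharp Threshold

The relative variance of the initial weights is

$$v_t(x)=\frac{\operatorname{Var}_{p^{\rm base}}(e^{-g(X_1)}\mid X_t=x)}{h_t(x)^2}.$$

We first motivate the relevant recursion. The first bias is about $v_t(x)/K$. A clock error $e/K$ sustained over $sK^2$ jumps produces weights of variance about $\exp(se^2)-1$. Accordingly, for $v>0$ define

$$e_1(s)=v,\qquad e_{n+1}(s)=\exp\Big(\int_0^se_n(\sigma)^2d\sigma\Big)-1,\qquad\theta(v)=\sup\{s\ge0:\sup_ne_n(s)<\infty\}.\tag{7}$$

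**Lemma 3.1 (Critical constant).** *If $s<\theta(v)$, then $e_n(s)\to0$. Moreover,*

$$\frac{\log(1+v)}{v^2}\le\theta(v)\le\frac{4\log(1+v)}{v^2}.$$

Our main result is that (7) decides the fate of DAM.

**Theorem 3.2 (Square-root threshold).** *Fix $\Delta,v>0$. Consider a sequence of problems and rollout numbers $K$, with $\lambda^{\rm base}\le\Lambda$ and $\Lambda\to\infty$. The state spaces may vary. Run full-step DAM on each problem.*

**(a)** *Suppose that $\limsup\max_xv_t(x)\le v$ for every $t<1$, and $\limsup\Lambda/K^2<\theta(v)$. Then there is $n_0$ such that, on all but finitely many problems,*

$$u^\star\le u^{n_0+j}\le\big(1+2^{-2^j}/K\big)u^\star\qquad\text{for all }j\ge0.$$

**(b)** *Suppose that $\lambda^{\rm base}\equiv\Lambda$, that $\liminf\min_xv_t(x)\ge v$ for every $t<1$, and that $\liminf\Lambda/K^2>\theta(v)$. Then all but finitely many problems admit $b>0$ and $n_0$ such that*

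$$u^{n_0+j}_t\ge\operatorname{tow}(j)\,u^\star_t\qquad\text{for all }t\le b,\ j\ge0.$$

**Corollary 3.3 (Worst case).** *Let $K^\star(\Lambda,\Delta)$ be the least $K$ for which full-step DAM converges to $u^\star$ on every problem with $\lambda^{\rm base}\le\Lambda$ and $0\le g\le\Delta$. For fixed $\Delta>0$ and $\Lambda\to\infty$,*

$$K^\star(\Lambda,\Delta)=(1+o(1))\sqrt{\frac{\Lambda}{\theta(\sinh^2(\Delta/2))}}.$$

### 3.2 How Far a Better Denominator Can Go

One could clip the denominator of (3) or correct its bias. To cover such changes, we define a *ratio scheme*. It starts from $u^{\rm base}$, takes full steps, and computes $u^{n+1}$ from the estimator

$$w(\mathbf Z)\,\psi_n\big(w(\mathbf X^{(1)}),\dots,w(\mathbf X^{(K)})\big).$$

The functions $\psi_n>0$ are measurable and may depend on $K,\Lambda,\Delta$, but not otherwise on the problem. To keep the iterates finite, we assume $\psi_n(w)\le C_n(1+\sum_k1/w_k)$ for some constants $C_n$. We also require, for $n\ge1$,

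$$\max_kw_k\le e^{-\Delta}\quad\Longrightarrow\quad\psi_n(w)\ge e^\Delta.\tag{8}$$

Thus, if no weight exceeds the smallest possible value of $h$, neither does the estimate $1/\psi_n$. DAM is a ratio scheme. So is *clipped DAM*, which projects the denominator of (3) onto $[e^{-\Delta},1]$.

**Theorem 3.4 (Optimal ratio schemes).** *Fix $\Delta\ge1$, and let $\Lambda$ be sufficiently large in terms of $\Delta$. Consider problems with $\lambda^{\rm base}\le\Lambda$ and $0\le g\le\Delta$.*

**(a)** *There is an absolute constant $c>0$ such that every ratio scheme with $K\le ce^\Delta\log\Lambda$ fails on some four-state problem in the following sense. Every iterate with*

$$1\le n\le\frac{\Lambda}{1000(\Delta+\log K)}$$

*has a larger cost than the base model. Those with $n\ge2$ have excess cost at least $\Lambda/160$.*

**(b)** *For clipped DAM, the same conclusion holds whenever $K\le c_\Delta\sqrt{\Lambda/\log\Lambda}$, for some $c_\Delta>0$.*

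**(c)** *Let $K\ge e^\Delta(\Delta+\log4\Lambda)$. Use*

$$\psi_0(w)=\sum_{j=0}^K\prod_{k=1}^j(1-w_k)_+$$

*in the first round, and (3) afterwards. Then $\sup|u^n/u^\star-1|\le2^{-2^{n-1}}/(2e^\Delta\Lambda)$ for every problem and every $n\ge1$. The later rounds may even use $K=1$.*

## 4 Examples

### 4.1 Fast-Mixing Chains

Let $P$ be any fixed irreducible transition matrix with zero diagonal and stationary law $\pi$. Let $u^{\rm base}=\Lambda P$, and let $g$ be nonconstant. As $\Lambda\to\infty$, the law of $X_1$ given $X_t$ tends to $\pi$ for every $t<1$. Hence

$$v_t(x)\to v=\operatorname{Var}_\pi(e^{-g})/\pi(e^{-g})^2>0.$$

Both parts of Theorem 3.2 apply, and the threshold for this instance is $K\sim\sqrt{\Lambda/\theta(v)}$.

The dimension may also grow. Resample each of $N$ tokens uniformly from $M\ge2$ values at rate $\beta$. The jump rate is the constant $\Lambda=\beta N(1-1/M)$, and the law of $X_1$ given $X_t$ is within $Ne^{-\beta(1-t)}$ of uniform. Suppose that $\beta/\log(N+1)\to\infty$, that $0\le g\le\Delta$, and that the relative variance of $e^{-g}$ under the uniform law tends to $v>0$. The threshold is again $\sqrt{\Lambda/\theta(v)}$.

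### 4.2 A Four-State Chain

For $z>0$, define a problem $\mathcal P_z$ on $\{0,1\}^2$, started at $(0,0)$:

- During $[0,1/2]$, the second bit flips at rate $\Lambda$.
- During $(1/2,1]$, the first bit jumps from $0$ to $1$ at rate $2\log(1+z)$.
- The loss is $g(x)=\Delta(1-x^1)$.

Put $\delta=e^{-\Delta}$. For $t\le1/2$ and $x^1=0$, the base earns the reward with probability $z/(1+z)$. At these points $h_t(x)=(\delta+z)/(1+z)$ and $u^\star=u^{\rm base}$.

This chain shows divergence at moderate sizes. Take $K=12$ and $\Delta=2$, which are the rollout number and the GSM8K correctness reward in So et al. (2026). Take $z=\delta$, so that the base succeeds about $12\%$ of the time.

**Proposition 4.1 (A finite instance).** *With these parameters, full-step DAM diverges whenever the expected number of base flips, $\Lambda/2$, is at least $1300$.*

## 5 Related Works

**Adjoint methods on discrete spaces.** The closest work is So et al. (2026). It proves consistency of (3), computes its approximate bias in a one-token example, and identifies the unique fixed point of an intractable basic adjoint. Guo et al. (2026) construct a different adjoint for uniform reference dynamics by using their group structure. Chen et al. (2026) fine-tune masked models by tilt matching. Zhang et al. (2026) develop policy gradients for CTMCs and compare them with DAM experimentally. Our lower bounds do not apply to these three methods. We know of no earlier blow-up theorem or sharp stability threshold for the clock learned by (3).

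**Importance sampling.** The $1/K$ bias of self-normalized estimators and the exponential cost of a mismatched proposal are well understood (Agapiou et al., 2017; Chatterjee and Diaconis, 2018). Those results hold the proposal fixed, whereas here the bias determines the next proposal. Kollman et al. (1999) and Baggerly et al. (2000) prove exponential convergence of adaptive importance sampling for Markov chains, given enough samples per round. Their error comes from sampling noise, while the divergence here persists after all noise is averaged out.

**Reciprocal means.** The geometric series in Theorem 3.4(c) is a known device; see Moka et al. (2019). Our contribution there is the stability analysis and the matching lower bound.

## 6 Conclusion and Limitations

Consistency of the importance-weighted discrete adjoint does not make its iteration stable. When the clock is learned, the worst-case number of rollouts grows like the square root of the number of jumps. The best ratio scheme reduces this to a logarithm.

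Our results concern exact regression, bounded base rates and path-space weights. They do not cover function approximation, finite batches, exact terminal likelihood ratios, or estimators that share a rollout between numerator and denominator.

The exact constant is asymptotic and is proved for full steps. For smaller steps we prove only a lower bound, with a very small, unoptimized constant. Theorem 3.4 assumes a deterministic number of rollouts; a random number permits unbiased estimation of a reciprocal mean (Moka et al., 2019).

## A Additional Discussion & Derivation

### A.1 Moments of the weights

All path laws in this subsection start at $(t,x)$. For an admissible $u=ru^\star$, Girsanov's formula for jump processes (Brémaud, 1981) gives

$$\frac{dp^u}{dp^\star}=\prod_{\text{jumps }\tau}r_\tau(X_\tau,X_{\tau-})\cdot\exp\Big(-\int_t^1\sum_y\big[(r-1)u^\star\big]_\tau(y,X_\tau)\,d\tau\Big).$$

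Raise this to the power $1-q$ and compare with the same formula for the rate $r^{1-q}u^\star$. We obtain

$$\mathbb E_{p^u}[W^q]=\mathbb E_{p^{r^{1-q}u^\star}}\exp\int_t^1\sum_y\big[u^\star\varphi_q(r)\big]_\tau(y,X_\tau)\,d\tau,\tag{9}$$

where $\varphi_q(r)=r^{1-q}-1+(q-1)(r-1)$. We use $q>1$ only when $r$ is bounded away from zero. Each $\varphi_q(r)$ is $O((r-1)^2)$ near $1$, and

$$\varphi_{-1}(r)=(r-1)^2,\qquad\varphi_{1/2}(r)=-\tfrac12(\sqrt r-1)^2,\qquad\varphi_2(r)=(r-1)^2/r.$$

We also use two elementary bounds, valid for $r,a>0$:

$$|\sqrt r-1|\ge\tfrac13\min(|r-1|,1),\qquad\big(\sqrt{1+a/2}-1\big)^2\ge\tfrac1{20}\min(a,a^2).\tag{10}$$

### A.2 Bias of a reciprocal mean

**Lemma A.1.** *Let $W,W_1,\dots,W_K$ be positive and i.i.d., with $\mathbb EW=1$ and $\mathbb E[1/W]<\infty$. Put $\varepsilon=\mathbb E[1/\bar W]-1$, $S=\sum_{k\ge2}W_k$ and $\rho=\mathbb E\sqrt W$. Then:*

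1. $\varepsilon\ge\mathbb E\dfrac{(W-1)^2}{W+K-1}$.
2. $\varepsilon\le K\operatorname{Var}(W)\,\mathbb E[S^{-2}]$ *if $K\ge2$.*
3. $\varepsilon\ge\frac2K(1/\rho-1)$.
4. $K\varepsilon-\operatorname{Var}(W)\to0$ *as $K\to\infty$, uniformly over laws with a common bound on $\mathbb EW^3+\mathbb EW^{-4}$.*

*Proof.* By symmetry, $\varepsilon=K\,\mathbb E\frac{1-W_1}{W_1+S}$. Subtracting $K\,\mathbb E\frac{1-W_1}{1+S}=0$ gives

$$\varepsilon=K\,\mathbb E\frac{(W_1-1)^2}{(W_1+S)(1+S)}.$$

Jensen's inequality in $S$ proves part 1. Bounding the denominator below by $S^2$ proves part 2.

For part 3 with $K=1$, Jensen's inequality gives $\varepsilon\ge\rho^{-2}-1\ge2(1/\rho-1)$. Now let $m=K-1\ge1$, and set

$$\alpha=\mathbb E\frac1{W+m},\qquad f(w)=\frac1{\alpha(w+m)},\qquad\xi=1+\sum_k\big(f(W_k)-1\big).$$

Then $\mathbb E\xi=1$. By symmetry and independence,

$$\mathbb E[\bar W\xi^2]=\mathbb E[Wf(W)^2]+m\big(\mathbb Ef(W)^2-1\big)=1/\alpha-m.$$

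Put $\mu=\mathbb E\frac W{W+m}=1-m\alpha$. Cauchy–Schwarz gives $1\le(1+\varepsilon)\mathbb E[\bar W\xi^2]$, that is,

$$1+\varepsilon\ge(1/\mu-1)/m.$$

The function $\kappa(z)=z/(1+(m-1)z)$ is increasing and concave, and $\kappa(1/(1+W))=1/(W+m)$. Jensen's inequality under the probability measure $W\,d\mathbb P$ gives

$$\mu\le\kappa\Big(\mathbb E\frac W{1+W}\Big)\le\kappa(\rho/2).$$

Hence $1/\mu\ge2/\rho+m-1$, and $\varepsilon\ge\frac2m(1/\rho-1)$. Since $\rho\le1$, part 3 follows.

For part 4, part 1 gives $K\varepsilon\ge\operatorname{Var}(W)-\mathbb E[W(W-1)^2]/K$. For the other direction, $\bar S=S/(K-1)$ tends to $1$ in $L^2$, and $\mathbb E\bar S^{-4}\le\mathbb EW^{-4}$. Uniform integrability gives $\mathbb E\bar S^{-2}\to1$ along any sequence of such laws. Now apply part 2. ∎

### A.3 An escape criterion

Fix a set $E$ of transitions such that $\sum_{y:(y,x)\in E}u^\star_t(y,x)\ge L$ for all $t,x$. Call $u$ *$a$-fast on $[0,b]$* if $u_t\ge(1+a)u^\star_t$ on $E$ for all $t\le b$.

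**Lemma A.2 (Escape).** *In (4), suppose that $\sum\eta_n=\infty$ and that $u^{n_0}$ is $a$-fast on $[0,b]$, where $0<a\le1$ and $aLb\ge10^6K$. Then $u^n/u^\star\to\infty$ uniformly on $E$ and $[0,b/2]$.*

*If $\eta_n\equiv\eta$, then $u^n$ is $\operatorname{tow}(j)$-fast on $[0,b/2]$ for all $n\ge n_0+2/\eta+j_0+j$. Here $j_0$ depends only on $a,b,L,K$.*

*Proof.* Put $d_j=2^{-j-1}$ and $b_j=b(1+2^{-j})/2$, so that $b_j-b_{j+1}=bd_j/2$. Let $n_{j+1}$ be the first $n>n_j$ with $\prod_{n_j\le i<n}(1-\eta_i)\le1-d_j$. Define

$$a_0=a,\qquad z_j=\frac{Lb\,d_j\min(a_j,a_j^2)}{80},\qquad a_{j+1}=\frac{2d_j}K(e^{z_j}-1).$$

We claim that $u^{n_j}$ is $a_j$-fast on $[0,b_j]$. Assume this for $j$. Since $\mathcal T_Ku\ge u^\star$, each $u^n$ with $n_j\le n<n_{j+1}$ is $(a_j/2)$-fast on $[0,b_j]$. By (6) and (10), its target $\mathcal T_Ku^n$ is $\frac2K(e^{z_j}-1)$-fast on $[0,b_{j+1}]$. These targets have total weight at least $d_j$ in $u^{n_{j+1}}$. This proves the claim for $j+1$.

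Use $e^z-1\ge z$ when $a_j\le1$, and $e^z-1\ge z^2/2$ otherwise. Since $Lb\ge1$, both cases give

$$a_{j+1}\ge\frac{8^{-j}Lb}{51200K}\,a_j^2.$$

By induction, $a_{j+1}\ge8a_j$ and $a_j\ge8^ja$. Every $u^n$ with $n\ge n_j$ is therefore $(a_j/2)$-fast on $[0,b/2]$. This proves divergence.

Since $2^{-j}\ge(a/a_j)^{1/3}$, the definition gives $a_{j+1}\ge e^{\sqrt{a_j}}$ for large $j$. Thus $c_j=\sqrt{a_j}/4$ eventually satisfies $c_{j+1}\ge e^{c_j}$. It follows that $a_{j_0+j}/2\ge\operatorname{tow}(j)$ for some $j_0$.

For constant steps, $e^{-2d_j}\le1-d_j$ gives $n_{j+1}-n_j\le2d_j/\eta+1$. Summing yields $n_j\le n_0+2/\eta+j$. ∎

### A.4 Two other versions of DAM

**Reusing the first jump.** Algorithm 1 of So et al. takes the numerator from one of the $K$ rollouts, after its first jump $Y$. In a masked model the time of that jump is irrelevant. In a general chain it occurs at some $\tau>t$, and the continuation is not a rollout from $(t,Y)$.

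At $u=u^\star$, the path weight of the continuation is $h_\tau(Y)$, so this estimator equals $h_\tau(Y)/h_t(x)$. For the chain of Theorem 2.3 with $N=1$, $h_\tau(Y)$ is strictly monotone in $\tau$. Hence $u^\star$ is not a fixed point for any $K$. This is why we analyze the estimator of their Proposition 2.4.

**Dropping the weights.** Using the analytic adjoint of their Proposition 2.3 on model samples gives $u^{n+1}=\gamma^{n+1}u^\star$, where

$$\gamma^{n+1}_t(x)=h_t(x)\,\mathbb E_{p^{u^n}}[e^{g(X_1)}\mid X_t=x].$$

The right side equals $1$ under $p^\star$. Coupling the two chains until their first disagreement gives, for $n\ge1$,

$$\max_x|\gamma_t^{n+1}(x)-1|\le e^{2\Delta}\Lambda\int_t^1\max_x|\gamma^n_\tau(x)-1|\,d\tau.$$

Thus $\sup|\gamma^{n+1}-1|\le e^\Delta(e^{2\Delta}\Lambda)^n/n!\to0$. Under exact regression, the unweighted iteration always converges, so the importance weights are the source of the instability.

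## B Proofs

### Proof of Lemma 2.1

The numerator of (3) has mean $h_t(y)$ and is independent of the denominator. For paths from $(t,x)$, we have $dp^\star/dp^{\rm base}=e^{-g(X_1)}/h_t(x)$. The denominator is therefore $h_t(x)\bar W$, which gives (5). Convexity gives

$$1\le\mathbb E[1/\bar W]\le\mathbb E[1/W].\tag{11}$$

The right side is uniformly bounded by (9) with $q=-1$. ∎

### Proof of Lemma 2.2

Equation (9) with $q=1/2$ gives $\mathbb E\sqrt W\le\exp(-\frac12\int_t^1H_\tau d\tau)$. Apply Lemma A.1(3). ∎

### Proof of Theorem 2.3

Put $D=\min(\Delta,1)$ and $c=1/(2\cdot10^6)$. The hypothesis forces $N\ge2$. Let $E$ consist of the flips of bits $2,\dots,N$. We have

$$h_t(x)=\frac{1+e^{-\Delta}}2+(-1)^{x^1}\frac{1-e^{-\Delta}}2e^{-2(1-t)}.$$

Thus $u^\star=1$ on $E$, and we take $L=N-1$. Let $R=R_t(x)$ be the optimal flip rate of the first bit. For $t\le3/4$, the formula gives

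$$R\ge\tfrac15,\qquad|1-1/R|\ge e^{-2}(1-e^{-\Delta})\ge D/12.$$

**The initial bias.** Put $\pi_n=\prod_{i<n}(1-\eta_i)$. By Lemma 2.1,

$$u^n=\pi_nu^{\rm base}+\Gamma_n(t,x)u^\star$$

for some function $\Gamma_n$. The ratio $u^n/u^\star$ is $\pi_n+\Gamma_n$ on $E$, and $\pi_n/R+\Gamma_n$ on the first bit.

Suppose that $\pi_n>1/2$ and $t\le3/4$. The two ratios then differ by at least $D/24$, so one of them differs from $1$ by at least $D/48$. By (10), Lemma 2.2 applies with $H_\tau=\frac15(D/144)^2$ for $\tau\le3/4$. Hence

$$\varepsilon^{u^n}_t(x)\ge\frac{D^2}{414720K}\qquad(t\le1/2).$$

**Escape.** Let $n_0$ be the first index with $\pi_{n_0}\le1/2$. The preceding targets have total weight at least $1/2$ in $u^{n_0}$, and $u^0=u^\star$ on $E$. Therefore $u^{n_0}$ is $a$-fast on $[0,1/2]$, with $a=D^2/(10^6K)$.

Our choice of $c$ ensures $a(N-1)/2\ge10^6K$, so Lemma A.2 proves part 1. For constant steps, $n_0\le1/\eta+1$, which proves part 2.

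**The terminal law.** Flipping any of bits $2,\dots,N$ is a symmetry of the base rate and the loss. So $\Gamma_n$ depends only on $(t,x^1)$. Given the path of the first bit, the other bits flip independently at a common rate. Its time integral tends to infinity uniformly, so their terminal law tends to uniform.

Under $p^\star$, these bits are independent with mean $(1-e^{-2})/2$. Threshold their average at $1/2-e^{-2}/4$. Hoeffding's inequality bounds each error probability by $\exp(-(N-1)/(8e^4))$. Since $8e^4<437$, part 3 follows. ∎

### Proof of Lemma 3.1

Each $e_n$ is nondecreasing. If $s<\theta(v)$, all the $e_n$ are bounded on $[0,s]$ by some $B$. The inequality $e^F-1\le Fe^F$ gives $e_{n+1}(\sigma)\le B(1+B)\int_0^\sigma e_n$ there. Hence

$$e_{n+1}(s)\le v\,\frac{(B(1+B)s)^n}{n!}\to0.$$

Put $s_0=\log(1+v)/v^2$. Induction gives $e_n\le v$ on $[0,s_0]$, so $\theta(v)\ge s_0$.

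For the upper bound, set $\sigma_1=0$ and $\sigma_{n+1}=\sigma_n+2^{2-n}s_0$. We claim that $e_n(\sigma_n)\ge2^{n-1}v$. This holds for $n=1$. If it holds for $n$, then

$$e_{n+1}(\sigma_{n+1})\ge\exp\big(2^{2-n}s_04^{n-1}v^2\big)-1=(1+v)^{2^n}-1\ge2^nv.$$

Since $\sigma_n<4s_0$, we have $e_n(4s_0)\to\infty$. ∎

### Proof of Theorem 3.2

For $n\ge1$, write $u^n=(1+\varepsilon^n)u^\star$. Limits are along the sequence of problems, with $n$ fixed.

**Step 1: the scaling limit.** Assume that $\Lambda/K^2\to s\in(0,\infty)$, so that $K\to\infty$. We show that each $K\varepsilon^n$ is uniformly bounded and that, uniformly in $(t,x)$,

$$K\varepsilon^1_t(x)=v_t(x)+o(1),\tag{12}$$

$$K\varepsilon^{n+1}_t(x)=\tilde{\mathbb E}\exp\Big(\int_t^1\lambda^{\rm base}_\tau(X_\tau)\,\varepsilon^n_\tau(X_\tau)^2d\tau\Big)-1+o(1).\tag{13}$$

Here $\tilde{\mathbb E}$ refers to the law $\tilde p$ of the chain started at $(t,x)$ with rate $u^\star/(1+\varepsilon^n)$.

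In the first round, $W\in[e^{-\Delta},e^\Delta]$ has variance $v_t(x)$. Lemma A.1(4) gives (12).

Suppose that $\varepsilon^n=O(1/K)$. Since $\lambda^\star=O(K^2)$, equation (9) bounds every fixed moment of $W$ under $u^n$. Lemma A.1(4), followed by (9) with $q=2$, gives

$$K\varepsilon^{n+1}_t(x)=\tilde{\mathbb E}\exp\Big(\int_t^1\frac{\lambda^\star(\varepsilon^n)^2}{1+\varepsilon^n}\,d\tau\Big)-1+o(1).$$

The exponent is uniformly bounded, so $\varepsilon^{n+1}=O(1/K)$. It differs from the exponent in (13) by $O(G+1/K)$, where

$$G=K^{-2}\int_t^1|\lambda^\star_\tau-\lambda^{\rm base}_\tau|(X_\tau)\,d\tau.$$

It remains to show that $\tilde{\mathbb E}G\to0$. We have

$$\big(\sqrt{\lambda^\star}-\sqrt{\lambda^{\rm base}}\big)^2\le\sum_y\big(\sqrt{u^\star}-\sqrt{u^{\rm base}}\big)^2\le\sum_y\Big(u^\star\log\frac{u^\star}{u^{\rm base}}-u^\star+u^{\rm base}\Big).$$

The time integral of the right side has $p^\star$-mean $D_{\rm KL}(p^\star\|p^{\rm base})\le\Delta$. Cauchy–Schwarz gives

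$$\mathbb E_{p^\star}G\le2K^{-2}\sqrt{\Delta e^\Delta\Lambda}=O(1/K).$$

Since $G$ is bounded, it tends to zero in $L^2(p^\star)$. By (9) with $q=-1$ and $r=1/(1+\varepsilon^n)$, the density $d\tilde p/dp^\star$ is bounded in $L^2(p^\star)$. Hence $\tilde{\mathbb E}G\to0$, which proves (13).

Now bound the integrand in (13) by its maximum or minimum over states. Apply Fatou's lemma to these bounded functions, and induct on $n$. The variance assumption in (a) gives

$$\limsup\max_xK\varepsilon^n_t(x)\le e_n(s(1-t))\quad(t<1),\qquad\limsup\sup_{t,x}K\varepsilon_t^{n+1}(x)\le e_{n+1}(s).\tag{14}$$

The variance and jump-rate assumptions in (b) give

$$\liminf\min_xK\varepsilon^n_t(x)\ge e_n(s(1-t))\quad(t<1).\tag{15}$$

**Step 2: convergence.** Choose $s$ with $\limsup\Lambda/K^2<s<\theta(v)$. After discarding finitely many problems, we may enlarge $\Lambda$ to $sK^2$ and assume $K\ge2$.

Put $A_n=K\sup\varepsilon^n$, and suppose that $A_n\le1$. Equation (9) gives

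$$\operatorname{Var}(W)\le\exp(e^\Delta sA_n^2)-1,$$

and bounds $\mathbb EW^{-2}$ in terms of $\Delta$ and $s$. Convexity gives $K^2\mathbb ES^{-2}\le4\mathbb EW^{-2}$. By Lemma A.1(2),

$$A_{n+1}\le CA_n^2,\qquad C=C(\Delta,s)\ge1.$$

By Lemma 3.1 and (14), there is $n_0$ such that $A_{n_0}\le1/(2C)$ on all but finitely many problems. On these problems $CA_{n_0+j}\le2^{-2^j}$ for every $j$. This proves (a).

**Step 3: divergence.** We apply Lemma A.2 with all transitions and $L=e^{-\Delta}\Lambda$. If (b) failed infinitely often, we could pass to a subsequence of failures on which $\Lambda/K^2\to s\in(\theta(v),\infty]$.

Suppose first that $s<\infty$. Choose $b>0$ with $s(1-2b)>\theta(v)$. For any $B>0$, there is $n$ with $e_n(s(1-2b))\ge B$. Lemma 2.2 applies to $u^n$ with

$$H_\tau=L\min_x\big(\sqrt{1+\varepsilon^n_\tau(x)}-1\big)^2.$$

By (15) and Fatou's lemma,

$$\liminf\int_b^{2b}H_\tau\,d\tau\ge be^{-\Delta}sB^2/4.$$

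Hence $u^{n+1}$ is eventually $(A/K)$-fast on $[0,b]$, where $A=be^{-\Delta}sB^2/5$. Choose $B$ so large that $Ae^{-\Delta}sb>10^6$. Since $A/K\to0$, Lemma A.2 eventually applies, a contradiction.

Suppose next that $s=\infty$. Here $K$ may remain bounded. Lemma A.1(1) gives $\varepsilon^1_t(x)\ge e^{-\Delta}v_t(x)/K$. With $H$ as above and $n=1$, it follows that $H_\tau\to\infty$ for every $\tau<1$. By Fatou's lemma and (6), $u^2$ is eventually $(1/K)$-fast on $[0,1/2]$. Since $L/K^2\to\infty$, Lemma A.2 again applies. This proves (b). ∎

### Proof of Corollary 3.3

Put $\delta=e^{-\Delta}$. A variable in $[\delta,1]$ with mean $h$ has variance at most $(1-h)(h-\delta)$. Therefore

$$v_t(x)\le\max_h\frac{(1-h)(h-\delta)}{h^2}=\frac{(1-\delta)^2}{4\delta}=\sinh^2(\Delta/2).$$

Theorem 3.2(a), applied to any sequence of problems, gives the upper bound.

For the lower bound, take the uniform diffusion of Section 4.1 with $M=2$, $N=\lceil\sqrt\Lambda\rceil$ and $\beta=2\Lambda/N$. Let $g=0$ on a set whose density tends to $\delta/(1+\delta)$, and let $g=\Delta$ elsewhere. The relative variance then tends to $\sinh^2(\Delta/2)$. Apply Theorem 3.2(b). ∎

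### Proof of Theorem 3.4

As in Lemma 2.1, a ratio scheme satisfies $u^{n+1}=\gamma^{n+1}u^\star$, with $\gamma^{n+1}_t(x)=h_t(x)\mathbb E\psi_n$. The growth condition on $\psi_n$ and (9) keep the iterates admissible.

For (a) and (b), we use the problem $\mathcal P_z$ of Section 4.2 with $z\in[2\delta,3\delta]$, where $\delta=e^{-\Delta}\le1/e$. Statements about $\gamma^n$ in Steps 1–3 concern $t\le1/2$ and $x^1=0$. At these points,

$$h/\delta\ge3/(1+2\delta)>1.7.$$

**Step 1: every first round is biased.** The first-round weights equal $1$ or $\delta$, with odds $z$. Hence

$$\gamma^1=\frac{(\delta+z)Q(z)}{(1+z)^{K+1}},$$

where $Q$ is a polynomial with nonnegative coefficients determined by $\psi_0$. Choose $z\in[2\delta,3\delta]$ to maximize $|\gamma^1-1|$, and call the maximum $B$. We show that $B\ge\Lambda^{-1/4}$ under the hypothesis of (a). We may assume $B\le1$.

Put

$$R(\zeta)=(\delta+\zeta)Q(\zeta)-(1+\zeta)^{K+1},\qquad M=(1+3\delta)^{K+1}.$$

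Then $|R|\le BM$ on $[2\delta,3\delta]$. On the disc $|\zeta|\le3\delta$, nonnegativity of the coefficients gives

$$|(\delta+\zeta)Q(\zeta)|\le4\delta Q(3\delta)\le2M,$$

and so $|R|\le3M$.

We use the two-constants theorem (Ransford, 1995, §4.3). Let $f$ be holomorphic on a bounded domain and continuous on its closure. Suppose that $|f|\le M_1$ on the boundary and $|f|\le M_0\le M_1$ on a Borel part of it. Then $|f(\zeta)|\le M_0^\omega M_1^{1-\omega}$, where $\omega$ is the harmonic measure of that part seen from $\zeta$.

Apply it at $-\delta$ in the disc slit along $[2\delta,3\delta]$. By scaling, the harmonic measure $\omega>0$ of the slit is an absolute constant. Since $|R(-\delta)|=(1-\delta)^{K+1}$,

$$B^\omega\ge\frac13\Big(\frac{1-\delta}{1+3\delta}\Big)^{K+1}\ge\frac13e^{-5\delta(K+1)}.$$

Taking $c=\omega/25$ gives $B\ge\Lambda^{-1/4}$ for large $\Lambda$.

**Step 2: the weights degenerate.** Put $\rho_0=e^{-\Delta/2}/(10K)$. By (9) and (10), a rollout of $u^1$ from $t\le1/4$ satisfies

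$$\mathbb E\sqrt W\le\exp\big(-\Lambda\min(B,1)^2/72\big)\le\rho_0.\tag{16}$$

In case (a), the last inequality holds for large $\Lambda$ by Step 1.

In case (b), clipping is inactive in the first round. Lemma A.1(1) then gives $B\ge c'_\Delta/K$ for some $c'_\Delta>0$. So (16) also holds when $K\le c_\Delta\sqrt{\Lambda/\log\Lambda}$ and $c_\Delta$ is small enough.

**Step 3: recovery is slow.** Suppose that a rollout of $u^n$ from $(t,x)$ has $\mathbb E\sqrt W\le\rho_0$, where $n\ge1$. Since $w\le W$, Markov's inequality gives $\mathbb P(w>\delta)\le1/(10K)$. With probability at least $0.9$, all $K$ weights are at most $\delta$. By (8),

$$\gamma^{n+1}_t(x)\ge0.9\,h/\delta\ge3/2.$$

Conversely, suppose that $\gamma^n\ge3/2$ on $[0,b]$. Equations (9) and (10) give $\mathbb E\sqrt W\le e^{-\Lambda(b-t)/40}$. This is at most $\rho_0$ for $t\le b-\ell$, where

$$\ell=\frac{40\log(1/\rho_0)}\Lambda\le\frac{120(\Delta+\log K)}\Lambda.$$

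Starting from (16), induction gives $\gamma^n\ge3/2$ on $[0,1/4-(n-2)\ell]$ for $n\ge2$. In the stated range of $n$, this interval contains $[0,1/8]$. Jensen's inequality for rollouts from the initial state gives

$$D_{\rm KL}(p^{u^n}\|p^\star)\ge-2\log\mathbb E\sqrt W\ge\Lambda/160.$$

For $n=1$, equation (16) gives excess cost at least $2\log(1/\rho_0)>\Delta$. The base has excess cost at most $\Delta$. This proves (a) and (b).

**Step 4: the upper bound.** In the first round, the weights lie in $[\delta,1]$ and have mean $h$. Independence gives

$$\gamma^1=h\sum_{j=0}^K(1-h)^j=1-(1-h)^{K+1}.$$

Put $L=e^\Delta\Lambda\ge\lambda^\star$ and $a_n=\sup|\gamma^n-1|$. The choice of $K$ gives $a_1\le e^{-\delta K}\le1/(4L)$.

In each later round, with any number of rollouts, (11) and (9) give

$$a_{n+1}\le\exp(La_n^2)-1\le2La_n^2,$$

provided $La_n^2\le1$. By induction this condition always holds, and $2La_n\le2^{-2^{n-1}}$. This proves (c). ∎

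### Proof of Proposition 4.1

Consider $t\le1/2$ and $x^1=0$. In the first round, $W=(1+e^2)/2$ with probability $1/(1+e^2)$, and $W=(1+e^{-2})/2$ otherwise. Lemma A.1(1) gives $\varepsilon^1>0.09$.

Suppose that $\varepsilon^n\ge a$ on $[0,b]$, with $b\le1/2$. By (6), $\varepsilon^{n+1}\ge2a$ on $[0,b-T(a)/\Lambda]$, where

$$T(a)=\frac{2\log(1+12a)}{(\sqrt{1+a}-1)^2}.$$

For $a=0.09\cdot2^j$ and $j=0,\dots,6$, the values of $T$ are at most

$$756,\quad310,\quad122,\quad47,\quad19,\quad8,\quad3.4.$$

For $a\ge5.76$, doubling $a$ multiplies the numerator of $T$ by at most $1.2$ and the denominator by at least $2$. Therefore

$$\sum_{j\ge0}T(0.09\cdot2^j)\le1262+3.4/0.4<1300\le\Lambda/2.$$

It follows that $\varepsilon^n\ge0.09\cdot2^{n-1}$ for every $n\ge1$, on a fixed initial interval of positive length. ∎
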